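# ON THE POSSIBLE MULTIPLIERS AND STATIONARY VALUES OF A SECOND-DEGREE POLYNOMIAL ON THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

## 1. The problem.

Take a Hermitian matrix $A$ of order $n$, a complex $n$-vector $c$, and a real number $\gamma$, and consider

$$\Phi(x)=x^HAx-2\operatorname{Re}c^Hx+\gamma \tag{1.1}$$

on the sphere $x^Hx=1$. We call $n$ the *order* of $\Phi$. The stationary points of $\Phi$ are the solutions of

$$(A-\lambda I)x=c,\qquad x^Hx=1,\qquad \lambda\text{ real}. \tag{1.2}$$

The multipliers $\lambda$ which occur form a finite set $\Lambda_1<\cdots<\Lambda_p$, the *spectrum*, and each $\Lambda_i$ yields one stationary value $\varphi_i$. Forsythe and Golub [2, Theorem (4.1)] treat $(x-b)^HA(x-b)$, which is the case $c=Ab$, $\gamma=b^HAb$. They describe the spectrum and prove that

$$\varphi_1<\varphi_2<\cdots<\varphi_p. \tag{1.3}$$

Let us call the set of all $p$ pairs $(\Lambda_i,\varphi_i)$ the *table* of $\Phi$. We seek the strongest statement which can replace (1.3):

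$$\text{decide which sets of }p\text{ pairs are tables.} \tag{1.4}$$

The answer is Theorem (4.1). For a given spectrum, the possible vectors of values make up the interior, and a specified part of the boundary, of a convex set defined by two explicit linear matrix inequalities.

A footnote in [2] credits Kahan with a real-variable proof of the main step in (1.3), and Spjøtvoll [11] returned to the theorem. The closest earlier result known to us is the identity in Gander [3],

$$\varphi_j-\varphi_i=\tfrac12(\Lambda_j-\Lambda_i)\,\|x^j-x^i\|^2, \tag{1.5}$$

where $x^i$ solves (1.2) with $\lambda=\Lambda_i$. It shows that every chord of a table has slope in $(0,2]$. Chen and Yuan [1] study such monotonicity under two constraints. For the ball, Moré and Sorensen [9] characterize the global minimizers, and Martínez [8] shows that there is at most one other local minimizer. Wang, Song, and Xia [12] prove that its value is the second smallest stationary value.

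This note goes beyond that work in three respects.

(a) Our conditions are both necessary and sufficient. They involve all the pairs at once, and one consequence is an explicit lower bound for every gap in (1.3).

(b) We prescribe the whole table, so that no further stationary value may appear. We may also prescribe which intervals between consecutive multipliers contain eigenvalues of $A$.

(c) For fixed multipliers, an interior point at distance $\varepsilon$ from the boundary is realized in order $O(1/\varepsilon)$, and this rate is best possible in the worst case. For $p=2$ we find the tables of each order exactly. For $p\ge3$ we do not determine the least order of an individual interior point.

The tools of §2 are classical. They are the matrices of Löwner [7], boundary interpolation with bounds on derivatives (see Sarason [10]), and the moment problem on a union of intervals (Krein and Nudelman [5]). For the passage from boundary interpolation to moments, see also [4]. These tools produce a polynomial which has the given pairs *among* its stationary pairs. The main new step is to exclude all others, and it rests on Lemma (7.2).

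Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $A$, and let $c_k$ be the coordinates of $c$ in a corresponding orthonormal basis of eigenvectors. By a *measure* we always mean a finite sum, possibly empty, of positive point masses on the real line. The measure of $\Phi$ is $\mu=\sum|c_k|^2\delta_{\lambda_k}$. For any measure $\mu$ and real $\gamma$, put

$$g(\lambda)=\int\frac{d\mu(t)}{(t-\lambda)^2},\qquad h(\lambda)=\lambda+\gamma-\int\frac{d\mu(t)}{t-\lambda}, \tag{1.6}$$

with $g=\infty$ at the atoms of $\mu$. Then $h'=1-g$. If $\mu\ne0$, then $g$ is strictly convex on each interval free of atoms. We shall use the following facts from [2], restated for general $c$.

**(1.7) THEOREM** (Forsythe and Golub). *A real $\lambda$ is in the spectrum if and only if either $g(\lambda)=1$, or $\lambda$ is an eigenvalue of $A$ and $g(\lambda)<1$. The corresponding stationary value is $h(\lambda)$. A point of the spectrum is its least point if and only if it is $\le\lambda_1$, and its greatest point if and only if it is $\ge\lambda_n$.*

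*Proof.* The linear system in (1.2) is solvable exactly when $g(\lambda)<\infty$, and its shortest solution then has squared length $g(\lambda)$. Solutions of every greater length exist if $\lambda$ is an eigenvalue, and otherwise the solution is unique. For a solution of length one, $\Phi(x)=\lambda+\gamma-c^Hx=h(\lambda)$.

To the left of $\lambda_1$, the function $g$ either vanishes identically or increases strictly from $0$ to $g(\lambda_1)$. Hence $(-\infty,\lambda_1]$ contains exactly one point of the spectrum. The same holds for $[\lambda_n,\infty)$. ∎

Any single pair is the table of a polynomial with scalar $A$ and $c=0$. We therefore assume $p\ge2$.

## 2. Special case: part of the table prescribed.

Now let $\Lambda_1<\cdots<\Lambda_p$ be arbitrary real numbers, called *nodes*, and let $\varphi=(\varphi_1,\dots,\varphi_p)$ be an arbitrary real vector. Write

$$D=\Lambda_p-\Lambda_1,\qquad I_j=(\Lambda_j,\Lambda_{j+1}),\qquad \Pi(t)=\prod_{i=1}^p(t-\Lambda_i),$$

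$$s_{ij}=\frac{\varphi_i-\varphi_j}{\Lambda_i-\Lambda_j}\quad(i\ne j),\qquad s_{ii}=0.$$

A real polynomial $P$ of degree at most $2p-2$ has a unique expansion

$$\frac{P(t)}{\Pi(t)^2}=\sum_{i=1}^p\left[\frac{\alpha_i}{(t-\Lambda_i)^2}+\frac{\beta_i}{t-\Lambda_i}\right],\qquad \sum_{i=1}^p\beta_i=0. \tag{2.1}$$

Here $\alpha_i=P(\Lambda_i)/\Pi'(\Lambda_i)^2$, and all real coefficients with $\sum\beta_i=0$ occur. Define a linear functional by

$$L(P)=\sum_{i=1}^p\bigl[\alpha_i+\beta_i(\Lambda_i-\varphi_i)\bigr]. \tag{2.2}$$

Let $q_0=(t-\Lambda_1)(\Lambda_p-t)$, and let $q_j=(t-\Lambda_j)(t-\Lambda_{j+1})$ for $1\le j\le p-1$. For a proper subset $E$ of $\{0,\dots,p-1\}$, set

$$q_E=\prod_{j\in E}q_j,\qquad H_E=\bigl[L(t^{k+l}q_E)\bigr]_{k,l=0}^{p-1-|E|}. \tag{2.3}$$

Thus $H_E$ is the matrix of the quadratic form $f\mapsto L(q_Ef^2)$. Its entries are affine functions of $\varphi$.

DEFINITION. For a nonempty set $J\subset\{1,\dots,p-1\}$, let $B_J$ be the closed convex set of all $\varphi$ such that $H_E$ is positive semidefinite for every $E$ disjoint from $J$. Let $K_J$ consist of the nodes and the intervals $I_j$, $j\in J$.

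When $J=\{1,\dots,p-1\}$, only $H_\emptyset$ and $H_{\{0\}}$ enter. Use the basis $\Pi/(t-\Lambda_i)$, $i\le p$, for the first form, and the basis $\Pi/[(t-\Lambda_i)(t-\Lambda_p)]$, $i<p$, for the second. By partial fractions the two matrices become

$$M=\bigl[1-s_{ij}\bigr]_{i,j=1}^{p},\qquad N=\left[s_{ij}-1+D\,\frac{s_{pj}-s_{ij}}{\Lambda_p-\Lambda_i}\right]_{i,j=1}^{p-1}. \tag{2.4}$$

In particular $N$ is symmetric, and $N_{11}=s_{1p}-1$.

Call a measure $\mu$ *admissible* for $J$ if it is carried by the intervals $I_j$, $j\in J$, and $g(\Lambda_i)\le1$ for all $i$. Say that it *fits* $\varphi$ if, for some $\gamma$, we have $h(\Lambda_i)=\varphi_i$ for all $i$. To an admissible $\mu$ we attach the measure

$$\nu=\Pi^{-2}\mu+\sum_{i=1}^p\frac{1-g(\Lambda_i)}{\Pi'(\Lambda_i)^2}\,\delta_{\Lambda_i}. \tag{2.5}$$

**(2.6) LEMMA.** *Formula (2.5) is a one-to-one correspondence between the admissible measures which fit $\varphi$ and the measures $\nu$ on $K_J$ such that $L(P)=\int P\,d\nu$ whenever $\deg P\le2p-2$. Such measures exist if and only if $\varphi\in B_J$. In that case $\nu$ can be chosen with at most $2p-1$ atoms.*

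*Proof.* Every measure on $K_J$ can be written uniquely as $\nu=\Pi^{-2}\mu+\sum m_i\Pi'(\Lambda_i)^{-2}\delta_{\Lambda_i}$, where $m_i\ge0$ and $\mu$ has no atom at a node. By (2.1) and (1.6),

$$\int P\,d\nu=\sum_i\alpha_i\,[g(\Lambda_i)+m_i]+\sum_i\beta_i\,[\Lambda_i-h(\Lambda_i)].$$

This agrees with (2.2) for all $P$ if and only if $g(\Lambda_i)+m_i=1$ for all $i$ and $h(\Lambda_i)-\varphi_i$ is independent of $i$. The first assertion follows.

If $\nu$ exists, then $\varphi\in B_J$, because $q_j\ge0$ on $K_J$ for $j\notin J$.

Conversely, let $\varphi\in B_J$. By Lemma (7.1), $L(P)\ge0$ whenever $P>0$ on $K_J$, and hence whenever $P\ge0$ on $K_J$. The evaluations at points of $K_J$ form a compact set of functionals, each equal to $1$ at the polynomial $1$. The convex cone which they generate is therefore closed, and by the separation theorem it contains $L$. Carathéodory's theorem for cones gives the bound $2p-1$. ∎

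Suppose that $\mu$ is admissible and fits $\varphi$ with the constant $\gamma$. Let $a_1,\dots,a_r$ be the atoms of $\nu$. They are the atoms of $\mu$, together with the nodes where $g<1$. Take

$$A=\operatorname{diag}(a_1,\dots,a_r),\qquad c_k=\mu(\{a_k\})^{1/2}.$$

The order can be raised to any $n>r$ by repeating an eigenvalue and giving $c$ zero coordinates there. We say that these polynomials are *built from* $\mu$. By (1.7), their tables contain all the pairs $(\Lambda_i,\varphi_i)$.

No smaller order is possible with this $\mu$. Indeed, if a polynomial has the measure $\mu$ and has all the nodes in its spectrum, then by (1.7) every $a_k$ is an eigenvalue of its matrix.

**(2.7) THEOREM.** *There is a polynomial of order $n$ whose table contains all the pairs $(\Lambda_i,\varphi_i)$, and whose extreme multipliers are $\Lambda_1$ and $\Lambda_p$, if and only if $M$ and $N$ are positive semidefinite and $\operatorname{rank}M\le n$.*

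*Proof.* Take $J=\{1,\dots,p-1\}$. If $\nu$ represents $L$ and has $r$ atoms, then $\operatorname{rank}M=\min(r,p)$, since $M$ is a matrix of the form $\int f^2d\nu$ on polynomials of degree less than $p$.

Suppose that the polynomial exists. By (1.7), its measure is admissible and fits $\varphi$. Thus $M$ and $N$ are positive semidefinite, and $\operatorname{rank}M\le r\le n$.

Conversely, (2.6) supplies a measure $\nu$. If it has more than $p$ atoms, replace it by its $p$-point Gauss quadrature rule. That rule has positive weights, lies in $[\Lambda_1,\Lambda_p]$, and integrates polynomials of degree at most $2p-1$ exactly. We may thus suppose that $r=\operatorname{rank}M\le n$. A polynomial of order $n$ built from the corresponding $\mu$ has its eigenvalues in $[\Lambda_1,\Lambda_p]$, and (1.7) completes the proof. ∎

**(2.8) COROLLARY.** *In any table, let $i<j$ and $\delta=\Lambda_j-\Lambda_i$. Then*

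$$\varphi_j-\varphi_i\ \ge\ \frac{\delta^3}{\delta^2+q_0(\Lambda_i)+q_0(\Lambda_j)}\ \ge\ \frac{\delta^3}{D^2}.$$

*If $i=1$ or $j=p$, the middle term equals $\delta^2/D$. In particular, $\varphi_p-\varphi_1\ge\Lambda_p-\Lambda_1$.*

*Proof.* Let $W$ be the denominator of the middle term. Comparison at $\Lambda_i$, at $\Lambda_j$, and of leading coefficients gives

$$\delta^2q_0(t)=q_0(\Lambda_i)(t-\Lambda_j)^2+q_0(\Lambda_j)(t-\Lambda_i)^2-W(t-\Lambda_i)(t-\Lambda_j).$$

Multiply by $f^2$, where $f=\Pi/[(t-\Lambda_i)(t-\Lambda_j)]$, and apply $L$. Since $N$ is positive semidefinite,

$$0\le q_0(\Lambda_i)+q_0(\Lambda_j)-W(1-s_{ij})=Ws_{ij}-\delta^2.$$

With $u=\Lambda_i-\Lambda_1$ and $v=\Lambda_p-\Lambda_j$, we have $W=(u+\delta)(v+\delta)+uv\le(u+v+\delta)^2=D^2$. If $uv=0$, then $W=\delta D$. ∎

## 3. General case: the whole table prescribed.

The polynomials of §2 may have multipliers other than the nodes. We now require that there be none.

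DEFINITION. If the spectrum of $\Phi$ is $\{\Lambda_1,\dots,\Lambda_p\}$, the *pattern* of $\Phi$ is the set of $j$ for which $I_j$ contains an eigenvalue of $A$.

No point of the spectrum is an atom of $\mu$. Hence an empty pattern forces $c=0$, and the tables with empty pattern are those in which $\varphi_i-\Lambda_i$ is constant.

For the rest of this section, fix a nonempty $J$. Call an admissible measure *exact* if $g>1$ throughout each $I_j$, $j\in J$. Since $g$ is linear in $\mu$, the exact measures form a convex set.

**(3.1) LEMMA.** *If $\Phi$ has the table $\{(\Lambda_i,\varphi_i)\}$ and the pattern $J$, then its measure is exact and fits $\varphi$. Conversely, every polynomial built from an exact measure which fits $\varphi$ has this table and this pattern.*

*Proof.* In the first case, $\mu$ is admissible and fits $\varphi$ by (1.7). Let $j\in J$. On $I_j$ the function $g$ is continuous with values in $[0,\infty]$, and it omits the value $1$. It exceeds $1$ at an eigenvalue in $I_j$, since that eigenvalue is not in the spectrum. Hence $g>1$ on $I_j$.

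Conversely, let $\mu$ be exact. On an interval $I_j$ free of atoms, convexity gives $g\le1$. So each $I_j$ with $j\in J$ contains an atom, and $\mu\ne0$. Strict convexity now gives $g<1$ on the other $I_j$, and monotonicity gives $g<1$ outside $[\Lambda_1,\Lambda_p]$. Thus every real root of $g=1$ is a node. The eigenvalues of a polynomial built from $\mu$ are nodes or atoms of $\mu$, and the assertion follows from (1.7). ∎

The interior of $B_J$ is nonempty, and it consists of the points where all the defining matrices $H_E$ are positive definite. To see this, take a measure with $p$ small atoms in one interval $I_j$, $j\in J$. It is admissible, and all these matrices are definite at a vector $\varphi^*$ which it fits. Any interior point is a convex combination of $\varphi^*$, with positive coefficient, and another point of $B_J$. The matrices are therefore definite there too. The converse is clear by continuity.

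**(3.2) THEOREM.** *If $\varphi$ is on the boundary of $B_J$, then exactly one admissible measure $\mu$ fits $\varphi$. The pairs form a table with pattern $J$ if and only if this $\mu$ is exact. The least possible order is then the number of atoms of $\nu$.*

*Proof.* One of the defining matrices is singular, so $L(q_Ef^2)=0$ for some $f\ne0$. The polynomial $q_Ef^2$ is nonnegative on $K_J$. Hence every $\nu$ on $K_J$ representing $L$ is carried by its zeros in $K_J$, of which there are at most $2p-2$. The weights of $\nu$ are the values of $L$ at the Lagrange fundamental polynomials of these zeros. Thus $\nu$ is unique. The rest follows from (2.6), (3.1), and the remarks before (2.7). ∎

**(3.3) THEOREM.** *Let $\varphi$ be an interior point of $B_J$, at Euclidean distance $\varepsilon$ from the boundary. Then the pairs form a table with pattern $J$ in every order $n\ge C/\varepsilon$, where $C$ depends only on the nodes.*

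*Proof.* Let $C_1$ and $R_0$ be the constants of Lemma (7.2), and let $R\ge R_0$. Denote by $F_R$ the set of vectors fitted by exact measures with at most $C_1R$ atoms. By (2.6) and (7.2), each point of $B_J$ lies within $C_1\sqrt p/R$ of a point of $F_R$.

Suppose also that $R>C_1\sqrt p/\varepsilon$. We claim that $\varphi$ is in the convex hull of $F_R$. Otherwise there is a unit vector $u$ with $u^T\psi\le u^T\varphi$ for all $\psi\in F_R$. The point $\varphi+\varepsilon u$ of $B_J$ is then at distance at least $\varepsilon$ from $F_R$, a contradiction.

Thus $\varphi$ is a convex combination of at most $p+1$ points of $F_R$. The same combination of their measures is exact and fits $\varphi$. Its measure $\nu$ has at most $(p+1)C_1R+p$ atoms.

Since $0\le s_{12}\le2$ on $B_J$, the number $\varepsilon$ is bounded above in terms of the nodes. We may therefore take $R=O(1/\varepsilon)$, and (3.1) gives the result. ∎

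*Remark.* Apart from an additive constant, the polynomial in (3.3) can be taken in the form $(x-b)^HA(x-b)$ of [2]. It suffices that $0$ not be an atom of $\mu$, since $c$ is then in the range of $A$. This needs attention only when $0\in I_j$ for some $j\in J$. In that case choose $R$ so that no point $\Lambda_i\pm k^2/R^2$, with $k$ an integer, is $0$. Before applying (7.2), move any atom at $0$ slightly, and reduce all weights slightly to keep the measure admissible. The proof then applies with $F_R$ restricted to measures having no atom at $0$.

## 4. The main result.

The results of §2 and §3 combine to answer (1.4).

**(4.1) THEOREM.** *Let $p\ge2$, let $\Lambda_1<\cdots<\Lambda_p$ and $\varphi_1,\dots,\varphi_p$ be real, and define $M$, $N$ by (2.4).*

(i) *The pairs $(\Lambda_i,\varphi_i)$ are all the multipliers and stationary values of a polynomial (1.1), of some order, if and only if one of the following holds:*

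- *$M$ and $N$ are both positive definite;*
- *$M$ and $N$ are positive semidefinite, at least one is singular, and every real root of $g=1$ is a node. Here $g$ belongs to the unique measure of (3.2) for $J=\{1,\dots,p-1\}$.*

(ii) *Let $J$ be nonempty. The pairs form a table with pattern $J$ if and only if $\varphi$ is an interior point of $B_J$, or a boundary point whose unique measure is exact. An interior point at distance $\varepsilon$ from the boundary occurs in every order $n\ge C/\varepsilon$, where $C$ depends only on the nodes.*

(iii) *For each $n$, the pairs belong to a table of order $n$ with extreme multipliers $\Lambda_1$ and $\Lambda_p$ if and only if $M$ and $N$ are positive semidefinite and $\operatorname{rank}M\le n$.*

*Proof.* Part (ii) follows from (2.6) and (3.1)–(3.3), and (iii) is (2.7).

In (i), semidefiniteness is necessary by (iii), and definiteness is sufficient by (ii). In the singular case, a polynomial with the given table must have the unique measure $\mu$, so every real root of $g=1$ is a node. Conversely, if every real root is a node, then by (1.7) a polynomial built from $\mu$ has the given table. ∎

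By (2.8), the theorem contains (1.3). All the polynomials we have constructed are real, and (1.7) holds on the real sphere, so the theorem is true there as well.

If every multiplier is a simple root of $g=1$, then $g-1$ changes sign at each node. In this nondegenerate case $p$ is even and the pattern is $J=\{1,3,\dots,p-1\}$. Conversely, with this pattern every node is a simple root, by the strict convexity of $g$. Part (ii) with this $J$ therefore describes the nondegenerate tables.

## 5. The order needed for a table.

In (4.1)(iii), order $p$ always suffices. For whole tables there is no bound in terms of $p$, as the next inequalities show.

**(5.1) THEOREM.** *Let $\Phi$ have order $n$ and nonempty pattern $J$, and let $\ell$ be the total length of the $I_j$, $j\in J$. Then*

$$s_{1p}\ge1+\frac{\ell^2}{4nD^2}. \tag{5.2}$$

*If $J=\{1,\dots,p-1\}$, then*

$$s_{1p}\ge1+\frac1n, \tag{5.3}$$

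*and equality requires $p\ge n+1$.*

*Proof of* (5.2). Let $\mu$ have $r\le n$ atoms and total mass $m>0$, and write $s=s_{1p}$. By (1.6),

$$s-1=\int\frac{d\mu}{q_0}\ge\frac{4m}{D^2}>0.$$

Remove from the line an interval of radius $\delta$ about each atom. The integral of $g$ over what remains is at most $2m/\delta$. Since $g>1$ on a set of length $\ell$, we get $\ell\le2r\delta+2m/\delta$. The choice $\delta=(m/r)^{1/2}$ gives $m\ge\ell^2/(16r)$, and (5.2) follows.

*Proof of* (5.3). Let $u(\lambda)=\varphi_1+s(\lambda-\Lambda_1)-h(\lambda)$. This rational function has degree $r+1$, and $u'=s-1+g>0$. It runs from $-\infty$ to $+\infty$ on each of the $r+1$ intervals into which the atoms divide the line. Its zeros are therefore real and simple, say $\Lambda_1=z_0<\cdots<z_r=\Lambda_p$, and

$$\frac1{u(\lambda)}=\sum_{k=0}^r\frac1{u'(z_k)(\lambda-z_k)}.$$

Multiply by $\lambda$ and let $\lambda\to\infty$. (The result is a form of the classical fixed-point index formula for rational maps.) By (3.1), $g\ge1$ on $[\Lambda_1,\Lambda_p]$, so

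$$\frac1{s-1}=\sum_{k=0}^r\frac1{s-1+g(z_k)}\le\frac{r+1}{s}.$$

Hence $s\ge1+1/r\ge1+1/n$. Equality forces $r=n$ and $g(z_k)=1$ for all $k$, which puts $n+1$ points in the spectrum. ∎

**(5.4) COROLLARY.** *Fix the nodes and a nonempty $J$. There is a constant $C'>0$, and there are interior points of $B_J$ at arbitrarily small distances $\varepsilon$ from the boundary, which occur with pattern $J$ only in orders $n\ge C'/\varepsilon$.*

*Proof.* The zero measure fits $\varphi^0=(\Lambda_1,\dots,\Lambda_p)$. This is a boundary point of $B_J$, since $N_{11}=0$ there. Fix an interior point $\varphi^*$ at distance $\varepsilon^*$ from the boundary, and consider $(1-\eta)\varphi^0+\eta\varphi^*$ for $0<\eta\le1$.

Its distance $\varepsilon$ from the boundary tends to $0$ with $\eta$, and $\varepsilon\ge\eta\varepsilon^*$ by convexity. At this point $s_{1p}-1$ is a fixed positive multiple of $\eta$. By (5.2), $n$ is at least a fixed positive multiple of $1/\eta$, and $1/\eta\ge\varepsilon^*/\varepsilon$. ∎

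Thus the rate in (3.3) cannot be improved. For $p=2$ we can go further and settle every order.

**(5.5) THEOREM.** *Let $n\ge2$. Two pairs with $\Lambda_1<\Lambda_2$ form the table of a polynomial of order $n$ if and only if*

$$s_{12}=1\qquad\text{or}\qquad1+\frac1n<s_{12}\le2.$$

*Proof.* An empty pattern gives $s_{12}=1$. Otherwise (5.3) holds strictly, since $p<n+1$, and $s_{12}\le2$ by (1.5).

For the converse only the slope matters. Indeed, replacing $\Phi$ by $\alpha\Phi+\beta x^Hx+\gamma'$, with $\alpha>0$, carries a table of two pairs to any other of the same slope. Slope $1$ comes from $c=0$ and a matrix with two distinct eigenvalues. Slope $2$ comes from $A=0$, $c\ne0$.

Let $P_n$ be the Legendre polynomial, with zeros $a_1,\dots,a_n$ in $(-1,1)$. Take

$$\mu=\frac1{n^2}\sum_{k=1}^n(1-a_k^2)\,\delta_{a_k},\qquad\gamma=0.$$

Comparing residues and behavior at infinity, and using $\sum a_k=0$, we find

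$$h(\lambda)=\Bigl(1+\frac1n\Bigr)\lambda+\frac{(1-\lambda^2)P_n'(\lambda)}{n^2P_n(\lambda)}. \tag{5.6}$$

Legendre's equation $[(1-\lambda^2)P_n']'=-n(n+1)P_n$ now gives

$$g(\lambda)=1-h'(\lambda)=1+\frac{(1-\lambda^2)P_n'(\lambda)^2}{n^2P_n(\lambda)^2}.$$

So $g\ge1$ on $[-1,1]$. For $\tau>1$, the polynomial with matrix $\operatorname{diag}(a_k)$ and measure $\tau\mu$ therefore has just two multipliers $\pm\Lambda$, where $\Lambda>1$ and $\tau g(\Lambda)=1$. The slope of its table is

$$1+\tau\int\frac{d\mu(t)}{\Lambda^2-t^2},$$

which is continuous in $\tau$. As $\tau\to1$, we have $\Lambda\to1$, and the slope tends to $1+1/n$ by (5.6). As $\tau\to\infty$, we have $\Lambda\to\infty$ and $\tau\mu(\mathbb R)/\Lambda^2\to1$, so the slope tends to $2$. Every intermediate value is attained. ∎

## 6. Geometrical interpretation.

By (1.5), $M_{ij}=\operatorname{Re}(x^i)^Hx^j$. Thus $M$ is the matrix of cosines of the angles between stationary points, one chosen for each multiplier. The matrix $N$ records that the eigenvalues lie between the extreme multipliers. Its first entry says that a minimizing and a maximizing vector never form an acute angle.

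The Legendre example with $\tau=1$ gives equality in (5.3) for every $n$. Its multipliers are the $n+1$ zeros of $(1-\lambda^2)P_n'$, and by (5.6) all its chords have slope $1+1/n$. Its stationary points are therefore the vertices of a regular simplex.

For an example of (4.1), take the nodes $-1,0,1$ and the values $-s,d,s$. Then

$$\det M=s^2(3-2s)-2d^2(2-s),\qquad\det N=s(s-1)-d^2.$$

Every point of the region

$$1<s<\frac32,\qquad d^2<\min\left\{s(s-1),\ \frac{s^2(3-2s)}{4-2s}\right\}$$

gives a table, and no point outside its closure does. The values $-7/4,\,0,\,7/4$ satisfy (1.3), the bounds $0<s_{ij}\le2$ for $i\ne j$, and (2.8). Nevertheless, they do not occur with this spectrum in any order.

## 7. Lemmas on polynomials and measures.

It remains to prove two lemmas. The first is known (see [5], [6]), and we include its short proof. In both, $J$ is nonempty.

**(7.1) LEMMA.** *A real polynomial $P$ of degree at most $2p-2$ which is positive on $K_J$ is a sum of terms $q_Ef^2$, with $E$ disjoint from $J$ and $\deg f\le p-1-|E|$.*

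*Proof.* Each $I_j$ with $j\notin J$ contains an even number of zeros of $P$, counted with multiplicity. Pair the zeros within each such interval, pair conjugate nonreal zeros, and pair the real zeros outside $[\Lambda_1,\Lambda_p]$, leaving at most one over. After inserting constant factors, we have written $P$ as a product of $p-1$ factors $F$ of degree at most two. Each is positive on the set $\{q_j\ge0\}$ for some $j\notin J$, possibly $j=0$.

Write $q_j=uv$ with $u,v$ linear, and expand $F$ in the basis $u^2,uv,v^2$. The coefficients of $u^2$ and $v^2$ are positive, so

$$F=(\alpha u-\beta v)^2+\zeta q_j,\qquad\alpha,\beta>0.$$

At a zero of $\alpha u-\beta v$ we have $q_j>0$, whence $\zeta>0$. If there is no such zero, then $j\ne0$, and letting $t\to\infty$ gives $\zeta\ge0$. Now multiply the factors and absorb even powers of each $q_j$ into the squares. ∎

**(7.2) LEMMA.** *There are constants $C_1,R_0$, depending only on the nodes, with the following property. If $\mu$ is admissible with at most $2p$ atoms, and $R\ge R_0$ is real, then there is an exact measure $\tilde\mu$ with at most $C_1R$ atoms such that*

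$$\left|\int\frac{d\tilde\mu(t)}{t-\Lambda_i}-\int\frac{d\mu(t)}{t-\Lambda_i}\right|\le\frac{C_1}{R},\qquad i=1,\dots,p. \tag{7.3}$$

*Each atom of $\tilde\mu$ is an atom of $\mu$ or a point $\Lambda_i\pm k^2/R^2$ with $k$ an integer.*

*Proof.* We first lower the weights to leave room at the nodes. We then add a grid of small atoms to raise $g$ above $1$ away from the nodes, and finally adjust $g$ and $g'$ at the nodes.

Let $\Delta$ be the least distance between nodes. Fix an integer $\kappa\ge4(72+36pD^2/\Delta^2)$, and put $\rho=\kappa^2/R^2$. We take $R$ so large that $4\rho<\Delta$. All implied constants depend only on the nodes. A *side* of a node is a direction, $+$ or $-$, in which the adjacent interval is some $I_j$ with $j\in J$. A node has zero, one, or two sides.

*Step 1.* Let $a$ be an atom of $\mu$, of weight $w_a$, at distance $\delta_a$ from the nearest node. Replace $w_a$ by

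$$w_a'=w_a\max\left\{0,\ 1-\frac{2\kappa}{R\sqrt{\delta_a}}\right\}.$$

Call the new measure $\mu_1$, and its function $g_1$. Admissibility gives $\sum w_a/\delta_a^2\le p$. Each integral in (7.3) therefore changes by at most

$$\frac{2\kappa}{R}\sum_a\frac{w_a}{\delta_a^{3/2}}\le\frac{2\kappa p\sqrt D}{R}.$$

For a fixed node $\Lambda_i$, and for the atoms $a$ of $\mu_1$, write

$$\theta_a=\frac{w_a'}{(a-\Lambda_i)^2},\qquad y_a=R\,|a-\Lambda_i|^{1/2},\qquad\sigma_i=1-g_1(\Lambda_i)=1-\sum_a\theta_a.$$

Then

$$y_a>2\kappa,\qquad\sigma_i\ge\frac{2\kappa}{R\sqrt D},\qquad\sigma_i\ge2\kappa\sum_a\frac{\theta_a}{y_a}. \tag{7.4}$$

The first inequality holds because $w_a'>0$ and $\delta_a\le|a-\Lambda_i|$. The second holds because every weight was multiplied by at most $1-2\kappa/(R\sqrt D)$. For the third, use $\sigma_i\ge\sum(w_a-w_a')/(a-\Lambda_i)^2$ and $w_a-w_a'\ge2\kappa w_a'/y_a$.

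*Step 2.* For each node and each integer $k\ge\kappa$, let

$$e_{ik}=\sigma_i+\sum_a\theta_a\min\{1,\ 4k^2/y_a^2\},$$

so that $0<e_{ik}\le1$. On each side of $\Lambda_i$, add the weight $9k^2e_{ik}/R^4$ at $\Lambda_i\pm k^2/R^2$. Do this for all $k\ge\kappa$ such that $k^2/R^2$ is at most half the length of the adjacent interval. Call the resulting measure $\mu_2$, and its function $g_2$.

Let $t\in I_j$, $j\in J$, and let $\Lambda_i$ be a nearest endpoint. Suppose that $|t-\Lambda_i|\ge\rho$, and choose $k\ge\kappa$ with $k^2\le R^2|t-\Lambda_i|<(k+1)^2$. Since $(k+1)^2\le2k^2$,

$$g_1(t)\ge\sum_a\theta_a\,(1+2k^2/y_a^2)^{-2}\ge1-e_{ik}.$$

The new atom with index $k$ on this side is at distance less than $3k/R^2$ from $t$, so it contributes more than $e_{ik}$ to $g_2(t)$. Hence

$$g_2(t)>1\quad\text{if }t\in I_j,\ j\in J,\text{ and }t\text{ is at least }\rho\text{ from both ends.} \tag{7.5}$$

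Each side receives at most $R\sqrt D$ atoms, each of weight at most $9D/R^2$. The total new weight is thus at most $18pD^{3/2}/R$. A new atom changes the integral in (7.3) at its own node by at most $9/R^2$, and it is at least $\Delta/2$ from every other node. This step therefore changes each integral by $O(1/R)$.

We next bound the increase of $g$ at $\Lambda_i$. Comparison with an integral gives $\sum_{k\ge1}\min\{k^{-2},4y^{-2}\}\le4/y$. By (7.4), the atoms added on the sides of $\Lambda_i$ contribute at most

$$18\sum_{k\ge\kappa}\frac{e_{ik}}{k^2}\le18\left(\frac{\sigma_i}{\kappa-1}+4\sum_a\frac{\theta_a}{y_a}\right)\le\frac{72\sigma_i}{\kappa}.$$

The other new atoms contribute at most

$$\frac{72pD^{3/2}}{\Delta^2R}\le\frac{36pD^2}{\Delta^2}\cdot\frac{\sigma_i}{\kappa}.$$

By the choice of $\kappa$, the whole increase is at most $\sigma_i/4$.

Put $u_i=1-g_2(\Lambda_i)$ and $v_i=\frac12\rho\,g_2'(\Lambda_i)=\rho\int(t-\Lambda_i)^{-3}d\mu_2(t)$. All the new atoms are at least $\rho$ from $\Lambda_i$. Using (7.4) again, we obtain

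$$\frac{3\sigma_i}4\le u_i\le1,\qquad|v_i|\le\sum_a\theta_a\frac{\kappa^2}{y_a^2}+\frac{\sigma_i}4\le\frac{\sigma_i}2. \tag{7.6}$$

*Step 3.* On each side of each node, add an unknown weight $\rho^2\xi_i^\pm$ at $\Lambda_i\pm\rho$. Call the result $\tilde\mu$, and its function $\tilde g$. We require $\tilde g(\Lambda_i)=1$ at every node having a side, and also $\tilde g'(\Lambda_i)=0$ at every node having two.

These conditions form a square linear system. A node with one side gives the equation $\xi_i^\pm+\cdots=u_i$. A node with two sides gives

$$\xi_i^++\xi_i^-+\cdots=u_i,\qquad\xi_i^+-\xi_i^-+\cdots=-v_i.$$

The dots denote linear terms in the unknowns of the other nodes, with coefficients $O(\rho^2)=O(R^{-4})$.

Without those terms, (7.6) shows that the solution satisfies $\sigma_i/8\le\xi_i^\pm\le1$. For large $R$, the full system has a solution which differs from this one by $O(R^{-4})$. Since $\sigma_i\ge2\kappa/(R\sqrt D)$, that solution is positive once $R$ exceeds a bound depending only on the nodes. For such $R$, enlarged if necessary, a node with no side has

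$$\tilde g(\Lambda_i)\le1-\tfrac34\sigma_i+O(R^{-4})<1.$$

Thus $\tilde\mu$ is admissible and has $O(R)$ atoms. Step 3 changes the integrals by $O(\rho)$, so (7.3) holds.

Finally we verify exactness. Since $\tilde g\ge g_2$, by (7.5) we need only consider points $\Lambda_i\pm\tau$ on a side, with $0<\tau<\rho$. The interval $(\Lambda_i-\rho,\Lambda_i+\rho)$ contains no atom, so $\tilde g$ is strictly convex there, and $\tilde g(\Lambda_i)=1$.

If the node has two sides, then $\tilde g'(\Lambda_i)=0$, and hence $\tilde g(\Lambda_i\pm\tau)>1$. If it has one, then $\tilde g\le1$ next to the node in the opposite direction. This follows from convexity on an interval $I_j$ with $j\notin J$, or from monotonicity outside $[\Lambda_1,\Lambda_p]$. Since $\tilde g(\Lambda_i+\tau)+\tilde g(\Lambda_i-\tau)>2$, we again have $\tilde g>1$ on the side. Hence $\tilde\mu$ is exact. ∎
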